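# Embedding Learning Rate with a Large Vocabulary: The Effect of Training Time

Claude

*Autonomous unpublished manuscript*

## Abstract

Learning rates are commonly scaled with width so that all layers move the output by comparable amounts. Hayou and Liu computed these amounts for an embedding–projection model whose width $d$ and vocabulary size $m$ both grow, and derived a $\sqrt d$-rule for the ratio of the two learning rates. Their theorem covers one step of SignSGD. They expected it to extend to Adam and to any fixed number of steps, and left a growing number of steps open. We determine the order of both contributions at step $t$ for frequent tokens, under SignSGD and, after a bounded burn-in, under Adam. The number of steps may grow with width, subject to a bound on the drift of the residual. The expected extension is false under $\mu$P: the embedding contribution jumps from order $\min(d,m)^{-1/2}$ to order one at the second step. It is true under their Large Vocabulary Parametrization (LVP), where the layers stay balanced for polynomially many steps. We also obtain exact limits. For SignSGD these give the dependence on token frequency at every step and a closed form at late times.

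## 1 Introduction

Large language models are too expensive to tune directly, so their hyperparameters are chosen at small width and carried over by a scaling rule. The Maximal Update Parametrization ($\mu$P) [2, 3] derives such a rule from an infinite-width limit in which the vocabulary size and the number of steps are fixed. In pretraining, both are large.

**The large vocabulary regime and related works.** Hayou and Liu [1] removed the first restriction. They showed that a large vocabulary weakens the effect of the first embedding update, which is consistent with an empirical rule of Blake et al. [4]. Later experiments also single out the embedding learning rate [5].

To our knowledge, the one-step restriction in [1] has not been lifted. Lauditi et al. [6] treat an output dimension proportional to width, but only for one step of gradient descent. Long-run analyses of sign descent on Zipf bigram models [7, 8] have a single weight matrix and no width. Proofs of learning rate transfer [9, 10] concern gradient descent.

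This paper makes three contributions.

- We prove matching upper and lower bounds on both feature learning components of frequent tokens along training. They are uniform in the initialization scales, the learning rates and the ratio $m/d$ (Theorem 1).
- We identify the exact joint limit in width and vocabulary size. For SignSGD the convergence is uniform over a growing horizon (Theorem 2).
- We find the number of steps after which each one-step formula fails, and work out the consequences for $\mu$P and LVP (Section 4).

Several ingredients have precedents. Following one neuron at a time is the mean-field viewpoint [11]. Uniform control of sign–Gaussian averages is familiar from one-bit compressed sensing [12]. Sign-like early dynamics of Adam were studied for two-layer linear networks with scalar output in [13]. A heuristic estimate of when sign updates overtake the initialization appears in [14].

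## 2 Parametrizations and Their Time Scales

The model has an embedding matrix $E\in\mathbb R^{m\times d}$ and a projection matrix $W\in\mathbb R^{d\times m}$. Their initial standard deviations are $\sigma_E,\sigma_W>0$ and their learning rates are $\eta_E,\eta_W>0$. Token $i$ has frequency $\alpha_i$.

**Notation.** We write $M_j$ for row $j$ of a matrix and $\|\cdot\|$ for the Euclidean norm. For $u,v\in\mathbb R^m$ and $M\in\mathbb R^{m\times m}$, set
$$\langle u,v\rangle=\frac1m\sum_l u_lv_l,\qquad \|v\|_m^2=\langle v,v\rangle,\qquad \|M\|_\alpha^2=\sum_j\alpha_j\|M_j\|_m^2 .$$
The symbol $\asymp$ denotes two-sided bounds up to constants.

**Time scales.** Our results depend on the hyperparameters through
$$\gamma=\eta_E\eta_Wd,\qquad \tau_E=\frac{\sigma_E}{\eta_E},\qquad \tau_W=\frac{\sigma_W}{\eta_W}\sqrt{\frac1d+\frac1m},\qquad \tau_*=\frac{\sigma_W}{\eta_W\sqrt m}.$$
After about $\tau_E$ steps, the accumulated updates of $E$ can match $E_0$ entrywise. After about $\tau_W$ steps, those of $W$ can match $W_0$ in operator norm.

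| | $\sigma_E$ | $\sigma_W$ | $\eta_E$ | $\eta_W$ | $\gamma$ | $\tau_E$ | $\tau_W$ |
|---|---|---|---|---|---|---|---|
| $\mu$P | $1$ | $d^{-1}$ | $\eta$ | $\eta/d$ | $\eta^2$ | $1/\eta$ | $\eta^{-1}\sqrt{1/d+1/m}$ |
| LVP [1] | $d^{-1/2}$ | $d^{-1/2}$ | $\eta d^{-1/2}$ | $\eta/d$ | $\eta^2d^{-1/2}$ | $1/\eta$ | $\eta^{-1}\sqrt{1+d/m}$ |

**Limitations of the one-step analysis.** In this notation, [1] shows that for frequent tokens the first embedding update moves the output by $\Theta(\gamma\tau_W)$, and the first projection update moves it by $\Theta(\gamma\tau_E)$. The proof needs Gaussian weights that are independent of the residual. One update destroys both properties.

## 3 Theoretical Analysis

**Model and large-batch training.** As in [1], the output on token $i$ is $E_iW$, and training uses the infinite-batch square loss $\frac12\|Y-EW\|_\alpha^2$. Let $R_t=Y-E_tW_t$ be the residual and $D_\alpha=\operatorname{diag}(\alpha)$. The negative gradients are proportional to $D_\alpha R_tW_t^\top$ and $E_t^\top D_\alpha R_t$. Two assumptions hold throughout.

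**Assumption 1 (Zipf law).** $\alpha_j\propto j^{-a_m}$, where $a_m\in[\underline a,\bar a]$ and $\underline a>1/2$.

**Assumption 2 (Gaussian signal).** The matrices $E_0/\sigma_E$, $W_0/\sigma_W$ and a signal $Z\in\mathbb R^{m\times m}$ are independent, with iid $\mathcal N(0,1)$ entries.

The setting of [1] is $R_0=Z$. We also allow $Y=Z$, in which case the targets are independent of the initialization.

### 3.1 Analysis with Adam and SignSGD

Take either $0\le\beta_1<\sqrt{\beta_2}<1$ or $\beta_1=\beta_2=0$. Let $p_s\propto\beta_1^{t-s}$ and $q_s\propto\beta_2^{t-s}$ be probability weights on $\{0,\dots,t\}$, and set
$$v_t(y)=\Big(\sum_sq_sy_s^2\Big)^{1/2},\qquad \psi_t(y_0,\dots,y_t)=\frac{\sum_sp_sy_s}{v_t(y)},$$
with $0^0=1$ and $0/0=0$. This is bias-corrected Adam [15] with zero stability constant. The case $\beta_1=\beta_2=0$ is SignSGD. With $\psi_t$ applied entrywise, training reads
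$$\begin{aligned}E_{t+1}&=E_t+\eta_EU_t,& U_t&=\psi_t\big((D_\alpha R_sW_s^\top)_{s\le t}\big),\\ W_{t+1}&=W_t+\eta_WV_t,& V_t&=\psi_t\big((E_s^\top D_\alpha R_s)_{s\le t}\big).\end{aligned}\tag{1}$$
The feature learning components at step $t$ are
$$\delta^i_{E,t}=\eta_EU_{t,i}W_t,\qquad \delta^i_{W,t}=\eta_WE_{t,i}V_t .$$
As in [1], $\bar\delta=(\mathbb E\|\delta\|_m^2)^{1/2}$ denotes their average size. We measure the progress of training by the *drift*
$$\Lambda_t=\frac1{\|\alpha\|}\left(\frac{\tau_W}{\tau_*}\|R_0-Z\|_\alpha+\frac{1+\tau_W}{1+\tau_*}\sum_{s<t}\|R_{s+1}-R_s\|_\alpha\right).$$
Unless the square loss is mentioned, our theorems hold for any sequence $(R_s)$ in (1), however it depends on the weights.

**Theorem 1 (Feature learning along training).** *Fix an integer $k$. There are constants $c,C>0$ and $t_0\ge0$, depending only on $k,\underline a,\bar a,\beta_1,\beta_2$, with $t_0=0$ for SignSGD. There is also an event $\Omega$, determined by $(E_0/\sigma_E,W_0/\sigma_W,Z)$, with $\mathbb P(\Omega)\to1$ as $\min(d,m)\to\infty$, on which the following holds.*

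*For all $\sigma_E,\sigma_W,\eta_E,\eta_W$, all $i\le k$, and all $t$ such that $\Lambda_t\le c$ and $t+\min(\tau_E,\tau_W)\ge t_0$:*

- *Embedding:* $\ c\,\gamma(\tau_W+t)\le\|\delta^i_{E,t}\|_m\le C\gamma(\tau_W+t)$.
- *Projection:* $\ c\,\gamma(\tau_E+t)\le\|\delta^i_{W,t}\|_m\le C\gamma(\tau_E+t)$.

*If a deterministic $t=t_{d,m}$ meets these conditions with probability tending to one, then*
$$\bar\delta^i_{E,t}=\Theta\Big(\eta_E\big(\sigma_W\sqrt{d+d^2/m}+t\,\eta_Wd\big)\Big),\qquad \bar\delta^i_{W,t}=\Theta\big(\eta_W(\sigma_E+t\,\eta_E)\,d\big).$$

When $R_0=Z$ we have $\Lambda_0=0$, so the case $t=0$ is the large vocabulary theorem of [1]. The new terms arise because a positive fraction of the neurons align with the target of token $i$ and stay aligned, and the other neurons cannot cancel them. The next lemma turns the drift condition into an explicit horizon.

**Lemma 1 (Drift under the square loss).** *On $\Omega$, for any targets and every $t$,*
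$$\sum_{s<t}\|R_{s+1}-R_s\|_\alpha\le C\gamma\,t\,(t+\tau_E+\tau_W).$$

*Proof.* We have $R_s-R_{s+1}=\eta_EU_sW_s+\eta_WE_{s+1}V_s$, and the entries of $U_s,V_s$ are bounded by a constant (Lemma 2). Conditions (E1) and (E2) in Appendix A.1 give $\|W_0\|_{\rm op}\le3\eta_W\tau_W\sqrt{md}$ and $\sum_j\alpha_j\|E_{0,j}\|^2\le C\sigma_E^2d$. The two terms therefore have $\|\cdot\|_\alpha$-norm at most $C\gamma(\tau_W+s)$ and $C\gamma(\tau_E+s+1)$. Sum over $s$. ∎

### 3.2 The Exact Large Vocabulary Limit

Suppose $a_m\to a$, and let $\rho$ be the unit vector of $\ell^2$ with $\rho_j\propto j^{-a}$. Let $(\xi_j),(g_j),(z_j)$ be independent sequences of iid standard Gaussians. For parameters $\tilde\tau_E>0$ and $\tilde\tau_*\ge0$, define the *limit recursion*
$$\begin{aligned}\tilde e_{0,j}&=\tilde\tau_E\xi_j,&\tilde e_{s+1,j}&=\tilde e_{s,j}+\tilde U_{s,j},&\tilde U_{s,j}&=\psi_s(\tilde h_{0,j},\dots,\tilde h_{s,j}),\\ \tilde h_{0,j}&=\tilde\tau_*g_j,&\tilde h_{s+1,j}&=\tilde h_{s,j}+\mathbb E_z[z_j\tilde V_s],&\tilde V_s&=\psi_s(\tilde x_0\cdot z,\dots,\tilde x_s\cdot z),\end{aligned}\tag{2}$$
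where $\tilde x_s=(\rho_j\tilde e_{s,j})_j$. We set $\tilde U_{0,j}=\operatorname{sgn}g_j$ also when $\tilde\tau_*=0$. Given $\tilde\tau_W\ge\tilde\tau_*$, define nonnegative constants by
$$\begin{aligned}\kappa^i_W(t)^2&=\mathbb E_z\big(\mathbb E_{\xi,g}[\tilde e_{t,i}\tilde V_t]\big)^2,\\ \kappa^i_E(t)^2&=(\tilde\tau_W^2-\tilde\tau_*^2)\,\mathbb E\tilde U_{t,i}^2+\mathbb E_z\Big(\mathbb E_{\xi,g}\Big[\tilde U_{t,i}\Big(\tilde h_{0,i}z_i+\sum_{s<t}\tilde V_s\Big)\Big]\Big)^2 .\end{aligned}$$

**Theorem 2 (Exact limit).** *Let $\min(d,m)\to\infty$ and $a_m\to a$. Suppose that $(\tau_E,\tau_W,\tau_*)$ has a finite limit $(\tilde\tau_E,\tilde\tau_W,\tilde\tau_*)$ with $\tilde\tau_E,\tilde\tau_W>0$. Let $T=T_{d,m}$ satisfy $\Lambda_T\to0$ in probability, and fix a token $i$. The following limits hold in probability, for $\bullet\in\{E,W\}$.*

*(a) For Adam and SignSGD, $\|\delta^i_{\bullet,t}\|_m/\gamma\to\kappa^i_\bullet(t)$ for each fixed $t\le T$.*

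*(b) For SignSGD, $\|\delta^i_{\bullet,t}\|_m/(\gamma\kappa^i_\bullet(t))\to1$ uniformly in $t\le T$. With constants depending only on $a$,*
$$\kappa^i_E(t)\asymp\tilde\tau_W+\rho_it,\qquad \kappa^i_W(t)\asymp\rho_i(\tilde\tau_E+t)\qquad\text{for all } i,t.$$

*(c) For SignSGD and $t\to\infty$ with $t\le T$, we have $\|\delta^i_{E,t}-\delta^i_{W,t}\|_m/(\gamma t)\to0$ and*
$$\frac{\|\delta^i_{\bullet,t}\|_m^2}{(\gamma t)^2}\to\frac2\pi\,\mathbb E\Big[\omega_i\arcsin\Big(\sum_j\rho_j^2\omega_j\Big)\Big],$$
*where the $\omega_j$ are iid uniform signs. Under the square loss, the token loss $\ell_i(t)=\frac12\|R_{t,i}\|_m^2$ satisfies*
$$\frac{\ell_i(0)-\ell_i(t)}{\gamma t^2}\to\sqrt{2/\pi}\,\rho_i .$$

At $t=0$, part (a) recovers the embedding constant of [1]. For the projection it gives $\kappa_W^i(0)^2=\frac2\pi\tilde\tau_E^2\,\mathbb E[\rho_i^2z_i^2/\sum_j\rho_j^2z_j^2]$. The appendix of [1] evaluates this expectation as $\rho_i^2$, which is not exact for unequal frequencies: with two tokens it equals $\rho_i/(\rho_1+\rho_2)$. By (b), the order is unaffected.

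**Balance between the layers.** In the range of Theorem 1,
$$\frac{\|\delta^i_{E,t}\|_m}{\|\delta^i_{W,t}\|_m}\asymp\frac{\tau_W+t}{\tau_E+t}.$$
The one-step embedding formula stays valid exactly while $t=O(\tau_W)$, and the projection formula exactly while $t=O(\tau_E)$. Beyond both time scales the layers are balanced for any ratio of learning rates. They are balanced from the start precisely when $\tau_E\asymp\tau_W$, that is, when
$$\eta_E/\eta_W\asymp(\sigma_E/\sigma_W)\sqrt{\min(d,m)} .$$

**Less frequent tokens.** At the first step only the projection component depends on token frequency. Theorem 2(b) shows that the embedding component acquires the same factor $\rho_i$ after about $\tilde\tau_W/\rho_i$ steps.

## 4 Consequences for $\mu$P and LVP

Take the square loss with $R_0=Z$, a fixed base rate $\eta$, and a fixed exponent $a$. Then $\|\alpha\|$ has order $1$ if $a>1$, order $1/\log m$ if $a=1$, and order $m^{a-1}$ if $a<1$.

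**$\mu$P.** Let $a>1$. By Lemma 1, the drift condition holds for large $d,m$ whenever $\eta t$ is below a small constant. For SignSGD and such $t\ge1$,
$$\bar\delta^i_{E,0}\asymp\frac{\eta}{\sqrt{\min(d,m)}},\qquad\text{but}\qquad \bar\delta^i_{E,t}\asymp\eta^2t .$$
The vanishing embedding contribution therefore lasts one step, however large the vocabulary. In particular, the fixed-$t$ extension anticipated in [1] is false in general.

**LVP.** Let $m\ge d$. Lemma 1 gives $\Lambda_t\le C_\eta t^2/(\sqrt d\,\|\alpha\|)$, so
$$\bar\delta^i_{E,t}\asymp\bar\delta^i_{W,t}\asymp\frac{1+t}{\sqrt d}\qquad\text{for } t\le c_\eta\,d^{1/4}\|\alpha\|^{1/2}.$$
This holds for SignSGD, and for Adam if $t\ge t_0$ or $\eta\le1/t_0$. When $m\asymp d$, the horizon grows polynomially for every $a>1/2$.

If $d/m$ converges, Theorem 2 applies to every $T=o(d^{1/4}\|\alpha\|^{1/2})$. For $a>1$ this range is optimal for the loss law in (c). Indeed, the predicted decrease has order $t^2/\sqrt d$, while the initial loss is $\frac12+o(1)$.

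**Independent targets.** If $Y=Z$, then $\mathbb E\|R_0-Z\|_\alpha^2=\sigma_E^2\sigma_W^2d$, which equals $1/d$ in both parametrizations. The conclusions above therefore persist whenever $\sqrt{d+m}=o(d\|\alpha\|)$.

## 5 Discussion and Limitations

Training time changes the meaning of the $\sqrt d$-rule. It is the choice that balances the two layers from the first step, and it keeps them balanced over a growing horizon. The imbalance that a one-step calculation finds in $\mu$P, however, disappears at the second step.

Several questions remain open.

- The drift condition excludes the phase in which frequent tokens have already been fitted.
- Our theorems concern tokens of fixed rank under a Zipf law. The one-step theorem of [1] also covers arbitrary frequencies and ranks growing with $m$, and we do not extend that part.
- For Adam, the lower bounds can miss steps $1\le t<t_0$, although Theorem 2(a) identifies the limit there. The constants $c$ and $t_0$ come from a compactness argument and are not explicit.
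- The model has no hidden layers, and a Gaussian signal does not describe cross-entropy residuals.

We report no experiments and make no claim about the loss-minimizing learning rate.

## A Proofs

The two proofs rely on the technical results of Appendix A.4, which use only Appendix A.1 and can be read first. We use two classical identities. For nonzero $x,x'\in\ell^2$,
$$\mathbb E_z[z_j\operatorname{sgn}(x\cdot z)]=\sqrt{\tfrac2\pi}\frac{x_j}{\|x\|},\qquad \mathbb E_z[\operatorname{sgn}(x\cdot z)\operatorname{sgn}(x'\cdot z)]=\tfrac2\pi\arcsin\frac{x\cdot x'}{\|x\|\|x'\|}.\tag{3}$$

### A.1 Reduction to Deterministic Sequences

Put $b=\sqrt{\beta_2}$, and let $K\ge1$ be the bound on $|\psi_t|$ from Lemma 2. Put $\hat\rho_j=\alpha_j/\|\alpha\|$, so that $\hat\rho_j\le j^{-\underline a}$. Finite vectors are padded with zeros, and $yZ=\sum_{j\le m}y_jZ_j$ for $y\in\ell^2$.

**Neurons.** Neuron $\nu\in[d]$ consists of column $\nu$ of $e_s=E_s/\eta_E$ and row $\nu$ of $w_s=W_s/\eta_W$. We suppress $\nu$, so that $e_{s,j},U_{s,j}$ are scalars and $w_s,V_s\in\mathbb R^m$. Writing $\mathbb E_\nu$ for the average over neurons,
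$$\delta^i_{E,t}/\gamma=\mathbb E_\nu[U_{t,i}w_t],\qquad \delta^i_{W,t}/\gamma=\mathbb E_\nu[e_{t,i}V_t].$$
For each neuron define
$$x_s=(\hat\rho_je_{s,j})_j,\qquad h_{s,j}=\langle Z_j,w_s\rangle,\qquad \xi_j=e_{0,j}/\tau_E,\qquad g_j=h_{0,j}/\tau_* .$$
Since $\psi_s$ is invariant under positive scaling,
$$U_{s,j}=\psi_s(H_{0,j},\dots,H_{s,j}),\qquad V_s=\psi_s(G_0,\dots,G_s),$$
where $H_{s,j}=\langle R_{s,j},w_s\rangle$ and $G_s=x_sR_s$.

**Good events.** For $d,m\ge n$, let $\Omega_n$ be the following event. It involves only $E_0/\sigma_E$, $W_0/\sigma_W$ and $Z$.

- **(E1)** $\|Z\|_{\rm op}\le3\sqrt m$. For every $u\in\mathbb R^d$, the norm $\|\mathbb E_\nu[u\,w_0]\|_m$ is at most $3\tau_W(\mathbb E_\nu u^2)^{1/2}$. If $m\ge4d$, it is at least $\frac15\tau_W(\mathbb E_\nu u^2)^{1/2}$.
- **(E2)** $\mathbb E_\nu N\le2+\sum_{j\ge1}j^{-\underline a-1/2}$, where $N=\sum_j(j^{-\underline a-1/2}+\alpha_j)\xi_j^2$.
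- **(E3)** The empirical laws of $(Z_{jl})_{j\le n}$ over $l$, and of $(\xi_j,g_j)_{j\le n}$ over $\nu$, are within $1/n$ of standard Gaussian laws in the Wasserstein distance $\mathcal W_2$.

For fixed $n$, we have $\mathbb P(\Omega_n)\to1$ as $\min(d,m)\to\infty$. For (E1), the singular values of a standard Gaussian $p\times q$ matrix with $p\ge q$ lie within $\sqrt q+u$ of $\sqrt p$ with probability at least $1-2e^{-u^2/2}$ [16, Corollary 5.35]. Condition (E2) follows from Chebyshev's inequality. Condition (E3) follows from the law of large numbers, because given $Z$ the vectors $(g_j)_{j\le n}$ are iid Gaussian with covariance $(\langle Z_j,Z_{j'}\rangle)\to I$.

**Regular sequences.** An *instance* is a choice of dimensions, exponent, hyperparameters, matrices $E_0,W_0,Z,(R_s)$ and a horizon $T$. A sequence of instances is *regular* if the $n$-th lies in $\Omega_n$ for large $n$, the exponents converge to some $a$, and $\Lambda_T\to0$. Such a sequence is deterministic, and $o(1)$ refers to $n\to\infty$. Along it, $\hat\rho\to\rho$ in $\ell^2$.

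The *label* of a neuron is $((\hat\rho_j\xi_j)_j,(g_j)_j)\in\ell^2\times\mathbb R^{\mathbb N}$. We have $\sum_{j>J}\hat\rho_j^2\xi_j^2\le J^{1/2-\underline a}N$. By (E2) and (E3), the label of a uniform neuron therefore converges in law to $((\rho_j\xi_j)_j,(g_j)_j)$ with iid Gaussian $\xi_j,g_j$. In particular the labels are tight. The limit law has full support.

Define the gradient errors of a neuron by
$$\mathrm{err}_0=\max_{s\le T}\frac{\|G_s-x_sZ\|_m}{s+\tau_E},\qquad \mathrm{err}_j=\max_{s\le T}\frac{|H_{s,j}-h_{s,j}|}{s+\tau_*}\quad(j\ge1).$$
Lemma 3 shows that $\mathbb E_\nu\,\mathrm{err}_j\to0$ for each $j\ge0$. By Markov's inequality and a diagonal argument, there is a set of $(1-o(1))d$ neurons on which each fixed $\mathrm{err}_j$ tends to zero uniformly. We call these neurons *quiet*.

### A.2 Proof of Theorem 1

**Step 1: upper bounds.** On $\Omega_n$ with $n\ge k$, conditions (E1) and (E3) give
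$$\|\mathbb E_\nu[U_{t,i}w_t]\|_m\le3K\tau_W+K^2t,\qquad \|\mathbb E_\nu[e_{t,i}V_t]\|_m\le K(2\tau_E+Kt).$$
The same orders hold in $L^2$, since $\mathbb E\|W_0\|_{\rm op}^2=O(\sigma_W^2(m+d))$. The statement on $\bar\delta$ will thus follow from the lower bounds.

**Step 2: reduction.** We claim that for some $n\ge k$ the lower bounds hold with $\Omega=\Omega_n$, $c=1/n$ and $t_0=nb$. Otherwise, choose a counterexample for each $n$, call its step $T$, and pass to a subsequence. This gives a regular sequence and a fixed token $i$ such that
$$b=o\big(T+\min(\tau_E,\tau_W)\big),$$
along which $\|\delta^i_{W,T}\|_m=o(\gamma(T+\tau_E))$ or $\|\delta^i_{E,T}\|_m=o(\gamma(T+\tau_W))$. We rule out both. In the rest of this proof, constants may depend on the sequence.

**Step 3: projection.** Put $A=T+\tau_E$ and $X=e_{T,i}\langle Z_i,V_T\rangle/A$. Since $\|Z_i\|_m\le3$,
$$3\|\delta^i_{W,T}\|_m\ge\gamma A\,\mathbb E_\nu X,\qquad |X|\le3K|e_{T,i}|/A\le3K(|\xi_i|+K).$$
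Fix $\epsilon>0$ and a compact set containing a fraction at least $1-\epsilon$ of the labels in every instance. There are three kinds of neurons.

- Those that are not quiet, or whose label is outside this set, contribute $O(\sqrt\epsilon)+o(1)$ to $\mathbb E_\nu|X|$, by Cauchy–Schwarz.
- Those with $|e_{T,i}|\le\epsilon A$ have $|X|\le3K\epsilon$.
- The others have $\|x_T\|\ge\hat\rho_i\epsilon A$. As $b=o(A)$, Lemma 5 gives $\langle Z_i,V_T\rangle=\sqrt{2/\pi}\,x_{T,i}/\|x_T\|+o(1)$ uniformly. Since $e_{T,i}x_{T,i}\ge0$, they have $X\ge-o(1)$.

As $\epsilon$ is arbitrary, the negative part of $X$ has mean $o(1)$. By Lemma 7, $X$ is bounded below by a positive constant on a positive fraction of the neurons. Hence $\liminf\mathbb E_\nu X>0$.

**Step 4: embedding.** Apply Lemma 2(ii) with the constant sequence $h_{T,i}$, and use $|h_{s+1,i}-h_{s,i}|\le3K$. For every neuron,
$$U_{T,i}h_{T,i}\ge|h_{T,i}|-Cb-C(T+\tau_*)\,\mathrm{err}_i .$$
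Put $D=\|\delta^i_{E,T}\|_m/\gamma$, so that $3D\ge\mathbb E_\nu[U_{T,i}h_{T,i}]$. Lemmas 3 and 7 give
$$D\ge c(T+\tau_*)-Cb.\tag{4}$$
If $m<4d$, then $\tau_W\le\sqrt5\,\tau_*$. If $m\ge4d$, then (E1) and the bound $\mathbb E_\nu U_{T,i}^2\ge c$ from Lemma 7 give $D\ge c\tau_W-K^2T$, and we add a small multiple of this inequality to (4). In both cases $D\ge c'(T+\tau_W)-C'b$. Since $b=o(T+\tau_W)$, this completes the contradiction. ∎

### A.3 Proof of Theorem 2

Recursion (2) has a *flip symmetry*. Negating $(\xi_j,g_j)$ negates coordinate $j$ of $\tilde e_s,\tilde h_s,\tilde U_s$ and preserves the other coordinates. This follows by induction, substituting $z_j\mapsto-z_j$.

**Step 1: the initial projection weights.** Let $\varphi$ be a bounded continuous function of $(\xi_j,g_j)_{j\le J}$, and $F$ one of $(z_j)_{j\le J}$. Write $F(Z)\in\mathbb R^m$ for $F$ applied to each column, and put $P_\varphi=\mathbb E_\nu[\varphi\,w_0]$. We claim that, in probability,
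$$\|P_\varphi+F(Z)\|_m^2\to(\tilde\tau_W^2-\tilde\tau_*^2)\,\mathbb E\varphi^2+\mathbb E_z\Big(\tilde\tau_*\sum_jz_j\mathbb E[\varphi g_j]+F(z)\Big)^2.\tag{5}$$
Let $\Pi$ be the orthogonal projection onto the span of $Z_1,\dots,Z_J$. We have $\langle P_\varphi,Z_j\rangle=\tau_*\mathbb E_\nu[\varphi g_j]$, and the Gram matrix of these rows tends to $I$. Hence
$$\Big\|P_\varphi\Pi-\tilde\tau_*\sum_{j\le J}\mathbb E[\varphi g_j]Z_j\Big\|_m\to0.$$
Now condition on $(E_0,Z,W_0\Pi)$, which determines all values of $\varphi$. Then $P_\varphi(I-\Pi)$ is centered Gaussian with covariance $(\tau_W^2-\tau_*^2)\,\mathbb E_\nu[\varphi^2]\,(I-\Pi)$. Its squared norm gives the first term of (5). Its inner product with $P_\varphi\Pi+F(Z)$ has conditional variance $O_{\mathbb P}(1/m)$. Together with (E3), this proves (5).

Fix countable $L^2$-dense families of such $\varphi$ and $F$. Every subsequence has a further subsequence along which, almost surely, the instances are regular and (5) holds for these families. It suffices to argue along one such deterministic sequence.

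**Step 2: fixed $t$.** Draw two independent uniform quiet neurons, marking the second with a prime. By Skorokhod's representation theorem, we may assume that their labels converge almost surely.

Lemma 6 applies to almost every limit label. First, $\tilde x_s\ne0$, because $\sup_j|\xi_j|=\infty$ while updates are bounded. Second, $v_s(\tilde h_{\cdot,j})>0$ for $s\ge1$. For SignSGD this is Lemma 8. For $\beta_2>0$ it holds because $\tilde h_{1,j}\ne\tilde h_{0,j}$ by (3).

Lemmas 4 and 6 now give, almost surely, $U_{s,i}\to\tilde U_{s,i}$, $e_{s,i}\to\tilde e_{s,i}$, and
$$\langle V_r,V_s'\rangle\to\mathbb E_z[\tilde V_r\tilde V_s'],\qquad \langle V_s,F(Z)\rangle\to\mathbb E_z[\tilde V_sF].$$
We have $\|\delta^i_{W,t}/\gamma\|_m^2=\mathbb E_{\nu,\nu'}[e_{t,i}e'_{t,i}\langle V_t,V_t'\rangle]$. The integrand is bounded in $L^2$, so the non-quiet neurons are negligible and the average tends to $\kappa^i_W(t)^2$.

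For the embedding, put $\Phi=\mathbb E_{\xi,g}[\tilde U_{t,i}\sum_{s<t}\tilde V_s]$. Expanding the square in the same way gives
$$\|\mathbb E_\nu[U_{t,i}(w_t-w_0)]-F(Z)\|_m\to\|\Phi-F\|_{L^2}.$$
With (E1), it follows that
$$\limsup\|\delta^i_{E,t}/\gamma-P_\varphi-F(Z)\|_m\le3\tilde\tau_W\|\tilde U_{t,i}-\varphi\|_{L^2}+\|\Phi-F\|_{L^2}.$$
Let $\varphi\to\tilde U_{t,i}$ and $F\to\Phi$ in $L^2$. The right side of (5) is continuous in $(\varphi,F)$ by Bessel's inequality, and flip symmetry gives $\mathbb E[\tilde U_{t,i}g_j]=0$ for $j\ne i$. The limit is thus $\kappa^i_E(t)^2$, which proves (a).

**Step 3: growing $t$.** Consider SignSGD with $t\to\infty$. Fix a limit label to which Lemma 8 applies, and a coordinate $j$. At some finite time $r\ge1$, both $\tilde e_{r,j}$ and $\tilde h_{r,j}$ have sign $\omega_j$. Suppose $\omega_j=1$; the other case is symmetric. By Lemma 6, there are constants $0<c'\le c<1$ such that for large $n$,
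$$e_{s,j}\ge c(s+\tau_E),\qquad h_{s,j}\ge c'(s+\tau_*)\tag{6}$$
at $s=r$.

These inequalities propagate to all $s\in[r,T]$. The second gives $U_{s,j}=1$, because the neuron is quiet. The first, with $\|x_s\|\le C(s+\tau_E)$ and Lemma 5 for $b=0$, gives $h_{s+1,j}-h_{s,j}\ge c'$ if $c'$ was chosen small enough. Lemma 5 applies because a convergent sequence of labels lies in a compact set.

Thus $U_{s,j}=\omega_j$ on $[r,T]$. Put $y=(\rho_j\omega_j)_j$, a unit vector. By dominated convergence, $x_s/s\to y$ in $\ell^2$ whenever $s\to\infty$ with $s\le T$. Lemmas 4 and 5 then give $\|V_s-\operatorname{sgn}(yZ)\|_m\to0$. Averaging over $s$ shows that both
$$e_{t,i}V_t/t\qquad\text{and}\qquad U_{t,i}(w_t-w_0)/t$$
are within $o(1)$ of $\omega_i\operatorname{sgn}(yZ)$ in $\|\cdot\|_m$. Also $\|\mathbb E_\nu[U_{t,i}w_0]\|_m\le3\tau_W=o(t)$. Averaging over neurons proves the first claim of (c). With two neurons and (3), the squared norms tend to
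$$\tfrac2\pi\,\mathbb E\Big[\omega_i\omega_i'\arcsin\Big(\sum_j\rho_j^2\omega_j\omega_j'\Big)\Big].$$
This is the stated constant, since the products $\omega_j\omega_j'$ are iid uniform signs.

For the loss, put $\Delta=R_{0,i}-R_{t,i}=\gamma\,\mathbb E_\nu[e_{t,i}w_t-e_{0,i}w_0]$. Then $\|\Delta\|_m=O(\gamma t^2)$, and $\|R_{s,i}-Z_i\|_m=o(1)$ for $s\le T$ by (7) below. Hence
$$\ell_i(0)-\ell_i(t)=\tfrac12\langle R_{0,i}+R_{t,i},\Delta\rangle=\gamma\,\mathbb E_\nu[e_{t,i}h_{t,i}-e_{0,i}h_{0,i}]+o(\gamma t^2).$$
The ratios $(e_{t,i}-e_{0,i})/t$ and $(h_{t,i}-h_{0,i})/t$ are bounded and tend to $\omega_i$ and $\sqrt{2/\pi}\,\rho_i\omega_i$. The initial values are bounded in $L^2$. This proves (c).

**Step 4: uniformity.** In recursion (2) we also have $\tilde x_s/s\to y$. By dominated convergence, $\kappa^i_\bullet(t)^2/t^2$ tends to the constant in (c), which is positive by Lemma 9. Any sequence of steps $t\le T$ has a subsequence that is constant or tends to infinity. Steps 2 and 3 cover these two cases, so the convergence is uniform. Lemma 9 gives the rest of (b). ∎

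### A.4 Technical Results

#### A.4.1 The optimizer and the gradients

**Lemma 2 (Adam versus sign).** *There is $K=K(\beta_1,\beta_2)\ge1$ such that:*

*(i) $|\psi_t|\le K$.*

*(ii) $v_t(y')\,|\psi_t(y)-\psi_t(y')|\le(1+K)\sum_sb^{t-s}|y_s-y'_s|$. If $y'\equiv u$ is constant, the left side is $|u|\,|\psi_t(y)-\operatorname{sgn}u|$.*

*(iii) If $0<y_s\le Ly_t$ for all $s\le t$, then $\psi_t(y)\ge(1-\beta_1)/L$.*

*Proof.* For SignSGD take $K=1$. Otherwise, Cauchy–Schwarz gives
$$\psi_t^2\le\sum_sp_s^2/q_s\le\big[(1-\beta_2)(1-\beta_1^2/\beta_2)\big]^{-1}.$$
For (ii), write
$$v_t(y')\big(\psi_t(y)-\psi_t(y')\big)=\psi_t(y)\big(v_t(y')-v_t(y)\big)+\sum_sp_s(y_s-y_s'),$$
and use that $v_t$ is a seminorm and $p_s,\sqrt{q_s}\le b^{t-s}$. For (iii), the numerator is at least $(1-\beta_1)y_t$ and the denominator is at most $Ly_t$. ∎

Lemmas 3–7 concern a regular sequence.

**Lemma 3 (Gradient errors).** *For each fixed $j\ge0$, $\mathbb E_\nu\,\mathrm{err}_j\to0$.*

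*Proof.* Both weights in $\Lambda_T$ are at least one, and $\alpha_j\le\sqrt{\alpha_j}$. So for $s\le T$ and any matrix $M$,
$$\|R_s-Z\|_\alpha\le\|\alpha\|\Lambda_T,\qquad \|M_j\|_m\le\frac{\|M\|_\alpha}{\hat\rho_j\|\alpha\|}.\tag{7}$$
By Cauchy–Schwarz, $\|G_s-x_sZ\|_m\le\Lambda_T(\sum_j\alpha_je_{s,j}^2)^{1/2}$. Thus $\mathrm{err}_0\le\Lambda_T(K+\sqrt N)$, and (E2) applies.

For $j\ge1$, decompose
$$H_{s,j}-h_{s,j}=\langle R_{s,j}-Z_j,w_s-w_0\rangle+\langle R_{0,j}-Z_j,w_0\rangle+\sum_{r<s}\langle R_{r+1,j}-R_{r,j},w_0\rangle .$$
The sum is empty when $s=0$. Therefore
$$\mathrm{err}_j\le\frac{K\Lambda_T}{\hat\rho_j}+\frac{|\langle R_{0,j}-Z_j,w_0\rangle|}{\tau_*}+\sum_{r<T}\frac{|\langle R_{r+1,j}-R_{r,j},w_0\rangle|}{1+\tau_*}.$$
By duality, (E1) gives $\mathbb E_\nu|\langle u,w_0\rangle|\le3\tau_W\|u\|_m$ for all $u\in\mathbb R^m$. With (7), we obtain $\mathbb E_\nu\,\mathrm{err}_j\le(K+3)\Lambda_T/\hat\rho_j$. ∎

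**Lemma 4 (Gaussian columns).** *Suppose $y^1,\dots,y^r$ depend on $n$ and converge in $\ell^2$ to $\bar y^1,\dots,\bar y^r$. Then the empirical law over $l$ of $((y^1Z)_l,\dots,(y^rZ)_l)$ converges in $\mathcal W_2$ to the law of $(\bar y^1\cdot z,\dots,\bar y^r\cdot z)$.*

*Proof.* For fixed, finitely supported vectors this is (E3). Replacing $y$ by the truncation $\bar y_{\le J}$ of its limit changes $yZ$ by at most $3\|y-\bar y_{\le J}\|$ in $\|\cdot\|_m$. Let $n\to\infty$, then $J\to\infty$. ∎

It follows that averages over $l$ converge for every function that has at most linear growth and is continuous almost everywhere under the limit law. The vectors may depend on $Z$ in any way. This is what replaces the independence used in [1].

**Lemma 5 (Averaged projection update).** *Fix $j$, a compact $\mathcal K\subset\ell^2$, and $\epsilon,\zeta\in(0,1)$. Consider quiet neurons with $x_0/\tau_E\in\mathcal K$, and steps $s\le T$ with $\|x_s\|\ge\epsilon(s+\tau_E)$. Uniformly over these,*
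$$\|V_s-\operatorname{sgn}(x_sZ)\|_m+\Big|\langle Z_j,V_s\rangle-\sqrt{\tfrac2\pi}\frac{x_{s,j}}{\|x_s\|}\Big|\le C_1\Big(\sqrt\zeta+\frac{b}{\zeta\|x_s\|}\Big)+o(1),$$
*where $C_1$ depends only on $\beta_1,\beta_2$.*

*Proof.* Since $|x_{s,j'}-x_{0,j'}|\le Ks\,{j'}^{-\underline a}$ for all $j'$, the unit vectors $x_s/\|x_s\|$ lie in a fixed compact subset of $\ell^2$. Lemma 4, applied along subsequences, gives two uniform statements. The fraction of $l$ with $|(x_sZ)_l|\le\zeta\|x_s\|$ is at most $\zeta+o(1)$. Also, by (3),
$$\langle Z_j,\operatorname{sgn}(x_sZ)\rangle=\sqrt{2/\pi}\,x_{s,j}/\|x_s\|+o(1).$$
Put $B_l=\sum_{r\le s}b^{s-r}|G_{r,l}-(x_sZ)_l|$. As $\|x_s-x_r\|\le K(s-r)$,
$$\|B\|_m\le\sum_{r\le s}b^{s-r}\big(3K(s-r)+(s+\tau_E)\,\mathrm{err}_0\big)\le Cb+o(\|x_s\|).$$
Where $|(x_sZ)_l|>\zeta\|x_s\|$, Lemma 2(ii) bounds $|V_{s,l}-\operatorname{sgn}(x_sZ)_l|$ by $(1+K)B_l/(\zeta\|x_s\|)$. Elsewhere it is at most $1+K$. This bounds the first term. The second follows because $\|Z_j\|_m\le3$. ∎

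#### A.4.2 Trajectories of single neurons

**Lemma 6 (Finite horizon).** *Take one quiet neuron from each instance, with labels converging to $((\rho_j\bar\xi_j)_j,(\bar g_j)_j)$, where all $\bar g_j\ne0$. Run (2) from $(\bar\xi,\bar g)$ with parameters $\tilde\tau_E=(1+o(1))\tau_E$ and $\tilde\tau_*=\tau_*+o(1)$, which may depend on $n$. Suppose that*
$$\liminf\frac{\|\tilde x_s\|}{s+\tau_E}>0\quad(s\ge0),\qquad \liminf\frac{v_s(\tilde h_{\cdot,j})}{1+\tau_*}>0\quad(s,j\ge1).$$
*Then, for each fixed $s\le T$ and each $j$, the following tend to zero:*
$$U_{s,j}-\tilde U_{s,j},\qquad \|V_s-\psi_s(\tilde x_0Z,\dots,\tilde x_sZ)\|_m,\qquad \langle Z_j,V_s\rangle-\mathbb E_z[z_j\tilde V_s].$$

*Proof.* We use induction on $s$. Summing the earlier conclusions gives $h_{r,j}-\tilde h_{r,j}=o(1+\tau_*)$ for $r\le s$. By dominated convergence, it also gives $\|x_r-\tilde x_r\|=o(s+\tau_E)$. The neuron is quiet, so
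$$H_{r,j}-\tilde h_{r,j}=o(1+\tau_*),\qquad \|G_r-\tilde x_rZ\|_m=o(s+\tau_E).$$
For $s\ge1$, the first conclusion follows from Lemma 2(ii). For $s=0$, it follows from $H_{0,j}/\tau_*\to\bar g_j\ne0$.

The vectors $\tilde x_r/(s+\tau_E)$, $r\le s$, are eventually dominated by the square-summable sequence $2\rho_j(|\bar\xi_j|+K)$. Passing to a subsequence, we may assume that they converge in $\ell^2$. The limit for $r=s$ is nonzero, so by Lemma 4 the entries of $\tilde x_sZ/(s+\tau_E)$ have a nondegenerate Gaussian limit law.

Now apply Lemma 2(ii), with $v_s(y')\ge\sqrt{1-\beta_2}\,|y'_s|$. The entries of $V_s-\psi_s(\tilde x_0Z,\dots,\tilde x_sZ)$ tend to zero in measure over $l$. They are bounded, so the second conclusion holds. The third follows from Lemma 4, since $\psi_s$ is scale invariant, bounded, and continuous wherever its last argument is nonzero. ∎

**Lemma 7 (Aligned neurons).** *Fix $i$. There is $c>0$ such that, for large $n$, at least $cd$ neurons satisfy, for all $s\le T$,*
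$$U_{s,i}\ge c,\qquad\langle Z_i,V_s\rangle\ge c,\qquad e_{s,i}\ge c(s+\tau_E),\qquad h_{s,i}\ge c(s+\tau_*).$$

*Proof.* Put $c_1=(1-\beta_1)/4$, $c_2=\rho_ic_1/(8K)$ and $\epsilon=\rho_ic_1/2$. Choose $\zeta$, and then an integer $s_1$, so that $C_1(\sqrt\zeta+b/(\zeta\epsilon s_1))\le c_2$.

*The first $s_1$ steps.* Consider the special label given by $\bar\xi_j=1$ and $\bar g_j=\rho_j$. With parameters $(\tau_E,\tau_*)$, recursion (2) has the solution $\tilde e_{s,j}=u_s$, $\tilde h_{s,j}=\rho_ju'_s$, where $u_0=\tau_E$, $u_0'=\tau_*$ and
$$u_{s+1}=u_s+\psi_s(u'),\qquad u'_{s+1}=u'_s+\sqrt{2/\pi}\,\psi_s(u).$$
This is because $\tilde V_s=\psi_s(u)\operatorname{sgn}(\rho\cdot z)$. By induction and Lemma 2(iii), both sequences increase and $\psi_s(u),\psi_s(u')\ge1-\beta_1$. So Lemma 6 applies. Along quiet neurons whose labels tend to the special label, it gives
$$\liminf\langle Z_i,V_s\rangle\ge\sqrt{2/\pi}\,(1-\beta_1)\rho_i>c_2 .$$

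Hence the special label has an open neighborhood $\mathcal O$ such that, for large $n$, every quiet neuron with label in $\mathcal O$ has $\langle Z_i,V_s\rangle\ge c_2$ for $s\le\min(s_1,T)$. Otherwise, shrinking neighborhoods would yield a subsequence contradicting the last display. Shrink $\mathcal O$ so that, for large $n$, these neurons also satisfy $\xi_i\ge1/2$, $g_i\ge\rho_i/2$ and $\|x_0\|\le2\tau_E$.

The limit law of the labels has full support, so these neurons form a positive fraction of all neurons. By tightness, a positive fraction remains after restricting the labels to a compact set. We work with these.

*All steps.* We show by induction that $U_{s,i}\ge c_1$ and $\langle Z_i,V_s\rangle\ge c_2$. Assume this before step $s$. Then $e_{s,i}\ge c_1(s+\tau_E)$. Moreover, for $r\le s$ the sequence $h_{r,i}$ is increasing and at least $c_2(r+\tau_*)$.

Since the neuron is quiet, $H_{r,i}\in[h_{r,i}/2,\,2h_{r,i}]$. Thus $0<H_{r,i}\le4H_{s,i}$, and Lemma 2(iii) gives $U_{s,i}\ge c_1$.

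The second bound is already known for $s\le s_1$. For $s>s_1$ and large $n$,
$$\epsilon(s+\tau_E)\le\|x_s\|\le2K(s+\tau_E),\qquad \sqrt{2/\pi}\,x_{s,i}/\|x_s\|\ge3c_2 .$$
Lemma 5 gives $\langle Z_i,V_s\rangle\ge2c_2-o(1)\ge c_2$. The threshold on $n$ does not depend on $s$, so the induction runs up to $T$. ∎

#### A.4.3 The limit recursion for SignSGD

Put $\lambda_s=\|\tilde x_s\|$. For SignSGD, (3) turns recursion (2) into
$$\tilde e_{s+1,j}=\tilde e_{s,j}+\operatorname{sgn}\tilde h_{s,j},\qquad \tilde h_{s+1,j}=\tilde h_{s,j}+\sqrt{2/\pi}\,\rho_j\tilde e_{s,j}/\lambda_s ,$$
with $\operatorname{sgn}g_j$ as the first increment of $\tilde e_{\cdot,j}$. Once $\tilde e_{s,j}$ and $\tilde h_{s,j}$ have the same sign, they keep it forever, and we call coordinate $j$ *locked*. If $\xi_jg_j>0$, then $\tilde e_{s,j}=\tilde\tau_E\xi_j+s\operatorname{sgn}\xi_j$ for all $s$.

**Lemma 8 (Locking).** *Almost surely, $\tilde h_{s,j}\ne0$ for all $s,j\ge1$, and every coordinate locks in finite time. The final signs $\omega_j$ are iid uniform.*

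*Proof.* *No ties when $\tilde\tau_*>0$.* Prescribe $(\tilde U_{r,j})_{r<s}$, for which there are finitely many choices. For each choice, $\tilde h_{s,j}-\tilde\tau_*g_j$ is a function of the variables other than $g_j$. So a tie has probability zero.

*No ties when $\tilde\tau_*=0$.* Assume there are no ties at steps $1,\dots,s-1$. Given the realized $(\lambda_r)$, the sequence $(\tilde U_{r,j})_{r<s}$ is a function of $(\xi_j,\operatorname{sgn}g_j)$. This function is the same for every coordinate and is locally constant at the realized point. The realized points are almost surely dense in $\mathbb R\times\{\pm1\}$. So two other coordinates have the same sequence as $j$.

Fix these two indices and the common sequence, with partial sums $S_r$. There are countably many such choices. Let $Q=\sum\rho_{j'}^2\tilde e_{0,j'}^2$ and $L=\sum\rho_{j'}^2\tilde e_{0,j'}$, summed over the three indices. Their contribution to $\lambda_r^2$ is $Q+2S_rL+S_r^2\sum\rho_{j'}^2$. By induction on $r$, each $\lambda_r$ with $r<s$ is then a function of $Q$, $L$ and the data of the remaining coordinates. A tie at step $s$ forces
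$$\tilde e_{0,j}=-\sum_{r<s}S_r\lambda_r^{-1}\Big/\sum_{r<s}\lambda_r^{-1},$$
which is a function of the same variables. But $(\tilde e_{0,j},Q,L)$ is independent of the remaining coordinates. It also has a density, because the map from the three initial values to this triple has nonzero Jacobian almost everywhere. So the tie has probability zero.

*Locking.* Some coordinate has $\xi_{j'}g_{j'}>0$, so $\lambda_s\asymp s$ for $s\ge1$, with random constants. Also $|\lambda_{s+1}-\lambda_s|\le1$. Let $u$ be the fractional part of $\tilde e_{0,j}$. Almost surely $u\notin\{0,\frac12\}$.

Suppose $j$ never locks. Then $\tilde e_{s,j}$ and $\tilde h_{s,j}$ have opposite signs for all $s\ge1$. So $\tilde e_{s,j}$ eventually alternates between $u$ and $u-1$, and $\tilde h_{s,j}$ alternates in sign. But over two steps, $\tilde h_{s,j}$ changes by
$$\sqrt{2/\pi}\,\rho_j(2u-1)/\lambda_s+O(s^{-2}).$$
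Hence it tends to $+\infty$ or to $-\infty$, a contradiction.

Finally, by flip symmetry the law of $(\omega_j)$ is invariant under each single sign change. This makes the signs iid uniform. ∎

**Lemma 9 (Dependence on frequency).** *For SignSGD, $\kappa^i_E(t)\asymp\tilde\tau_W+\rho_it$ and $\kappa^i_W(t)\asymp\rho_i(\tilde\tau_E+t)$, with constants depending only on $a$.*

*Proof.* *Lower bounds.* Projecting onto $z_i$ in the definitions gives
$$\kappa^i_W(t)\ge\sqrt{2/\pi}\,\rho_i\,\mathbb E[\tilde e_{t,i}^2/\lambda_t],\qquad \kappa^i_E(t)^2\ge\tilde\tau_W^2-\tilde\tau_*^2+(\mathbb E|\tilde h_{t,i}|)^2 .$$
The event $\{1\le\xi_i\le2,\ g_i\ge1,\ \sum_{j\ne i}\rho_j^2\xi_j^2\le2\}$ has probability at least an absolute constant. On it, $\tilde e_{s,i}\ge s+\tilde\tau_E$ and $\lambda_s\le3(s+\tilde\tau_E)$ for all $s$, so $\tilde h_{t,i}\ge\tilde\tau_*+\rho_it/4$. Both lower bounds follow.

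*Upper bounds.* Let $\phi$ be $\tilde U_{t,i}$ or $\tilde e_{t,i}/(t+\tilde\tau_E)$. In both cases $|\phi|\le1+|\xi_i|$, and $\phi$ is odd under the flip of coordinate $i$. By the triangle inequality, it suffices to show that $\Phi_s=\mathbb E_{\xi,g}[\phi\tilde V_s]$ satisfies $\mathbb E_z\Phi_s^2\le C\rho_i^2$ for every $s$.

Put $\Sigma=\sum_{j\ne i}\tilde x_{s,j}z_j$. Flip symmetry gives
$$|\Phi_s|\le\mathbb E_{\xi,g}\big[|\phi|\,\mathbf 1\{|\Sigma|\le|\tilde x_{s,i}z_i|\}\big].$$
With an independent primed copy of $(\xi,g)$,
$$\mathbb E_z\Phi_s^2\le\mathbb E\Big[|\phi\phi'|\;\mathbb P_z\big(|\Sigma|\le|\tilde x_{s,i}z_i|,\ |\Sigma'|\le|\tilde x'_{s,i}z_i|\big)\Big].$$
Let $j_1$ be the first index other than $i$ at which $\xi,g,\xi',g'\ge1$. Let $j_2$ be the first index other than $i$ at which $\xi,g\ge1$ and $\xi',g'\le-1$. Both have geometric tails and are independent of $(\xi_i,\xi'_i)$. These coordinates are locked from the start, so with $A=s+\tilde\tau_E$,
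$$|\tilde x_{s,j_1}\tilde x'_{s,j_2}-\tilde x_{s,j_2}\tilde x'_{s,j_1}|\ge2\rho_{j_1}\rho_{j_2}A^2 .$$
Given the two copies, the pair $(\Sigma,\Sigma')$ is Gaussian and independent of $z_i$. By the Cauchy–Binet formula, its density is at most $(4\pi\rho_{j_1}\rho_{j_2}A^2)^{-1}$. Since $|\tilde x_{s,i}|\le\rho_iA(1+|\xi_i|)$, we conclude that
$$\mathbb E_z\Phi_s^2\le\frac{\rho_i^2}{\pi}\,\big(\mathbb E(1+|\xi_i|)^2\big)^2\;\mathbb E\frac1{\rho_{j_1}\rho_{j_2}}\le C\rho_i^2 ,$$
because $1/\rho_j$ grows only polynomially in $j$. ∎
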